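# Deciding which refinement operators a description logic ontology admits

Claude

*Autonomous unpublished manuscript*

**Abstract** Many concept learners for description logics search the subsumption order of an ontology with a refinement operator. Lehmann and Hitzler determined which of five desirable properties such an operator can combine in $\mathcal{ALC}$, $\mathcal{ALCQ}$, $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$. Their theorem needs a side hypothesis, omits minimality, and takes its negative cases from the empty ontology. We give a classification that holds for each individual ontology, includes minimality, and needs no side hypothesis. Exactly two cases occur, according to whether there are finitely many concepts up to equivalence. Our main result is that, for all four languages, one can decide which case applies. In particular, the existence of an ideal refinement operator is decidable for $\mathcal{SROIQ}$ ontologies. For $\mathcal{ALC}$ and $\mathcal{ALCQ}$ the problem is ExpTime-complete.

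**Keywords** Description logics · Refinement operators · Concept learning · OWL · Decidability

## 1 Introduction and motivation

Writing class definitions for an OWL ontology is laborious, so there is much interest in learning them from examples. A common method starts from the most general concept and specialises it step by step with a *refinement operator*. Ideally the operator offers finitely many choices at each step, always makes progress, misses no concept, and reaches no concept twice.

Theorem 2 of Lehmann and Hitzler (2010) lists the maximal combinations of completeness, weak completeness, finiteness, properness and non-redundancy for $\mathcal{ALC}$, $\mathcal{ALCQ}$, $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$. It leaves three questions open. First, it assumes that only finitely many unsatisfiable concepts can be reached from any concept. Second, it does not cover minimality, whose conflict with weak completeness is shown there only for $\mathcal{AL}$. Third, its extension to background ontologies (their Remark 2) uses the empty TBox for the negative results. It therefore does not say what is possible for the ontology a learner has actually been given.

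We answer all three questions. Theorem 1 classifies the possible combinations for every ontology. If there are finitely many concepts up to equivalence, a single operator has all the properties. Otherwise there are seven maximal combinations, with the side hypothesis counted as a property. This part is elementary.

The main result, Theorem 2, says that the two cases can be told apart by an algorithm in each of the four languages. For the two OWL languages, neither case is obviously even semi-decidable, since both the nesting depth and the numbers in concepts are unbounded. The central step is a computable bound on the number of concepts, valid whenever that number is finite.

Sections 2 and 3 fix the definitions, and Sect. 4 contains the classification. Section 5 treats $\mathcal{ALC}$ and $\mathcal{ALCQ}$. Section 6 treats $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$ and ends with Theorem 2. Related work follows in Sect. 7 and conclusions in Sect. 8.

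## 2 Description logics

We use the standard semantics (Horrocks et al. 2006), without datatypes. The sets $N_C$, $N_R$ and $N_I$ of concept, role and individual names are finite and are part of the input of every decision problem. Concepts are built from *atoms* by $\neg$, $\sqcap$ and restrictions.

- $\mathcal{ALC}$ has the atoms $\top$ and $A\in N_C$, and restrictions $\exists r.C$.
- $\mathcal{ALCQ}$ adds ${\ge}n\,r.C$.
- $\mathcal{SHOIN}$ adds to $\mathcal{ALC}$ the atoms $\{o\}$ (nominals), inverse roles, and ${\ge}n\,S.\top$ for simple $S$.
- $\mathcal{SROIQ}$ further adds ${\ge}n\,S.C$ and atoms $\exists S.\mathsf{Self}$ for simple $S$, and $\exists U.C$ for the universal role $U$.

By a *role* we mean a role name or its inverse, never $U$. An *ontology* $\mathcal O$ is a finite set of concept inclusions and, in the last two languages, role axioms. ABoxes need no separate treatment. With nominals they can be written as inclusions, and without nominals an ABox consistent with $\mathcal O$ does not affect subsumption.

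Role inclusions are *regular*: the role names are ordered so that each inclusion has one of the forms

$$rr\sqsubseteq r,\qquad r^-\sqsubseteq r,\qquad w\sqsubseteq r,\qquad rw\sqsubseteq r,\qquad wr\sqsubseteq r,$$

where $w$ is a non-empty word over earlier names and their inverses. We call $r$ *transitive* or *symmetric* if the first or second axiom, respectively, is present. A $\mathcal{SHOIN}$ role hierarchy takes this form once equivalent roles are identified. $\mathcal{SROIQ}$ also allows reflexivity axioms and, for simple roles, irreflexivity, asymmetry and disjointness axioms.

The inverse $w^-$ of a word is obtained by reversing it and inverting its letters. For an inclusion $w\sqsubseteq r$, we may *rewrite* $r$ to $w$ and $r^-$ to $w^-$. Let $W(S)$ be the set of words obtained from $S$ by rewriting. These languages are effectively regular (Horrocks and Sattler 2004; Horrocks et al. 2006). The role $S$ is *simple* if all words in $W(S)$ have length one. We list the non-simple names in their order as $R_1,\dots,R_h$.

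From now on, $\sqsubseteq$, $\sqsubset$, $\equiv$ and satisfiability are relative to $\mathcal O$, and a model is a model of $\mathcal O$.

**Definition 1** (Finitary ontology) The *type* of an element of a model is the set of concepts it satisfies. The ontology $\mathcal O$ is *finitary* if there are finitely many concepts up to $\equiv$. Equivalently, finitely many types occur in its models altogether.

**Example 1** Consider the $\mathcal{SHOIN}$ ontology

$$\{o\}\equiv\exists r^-.\top,\qquad \{o\}\sqsubseteq\neg\exists r.\top\sqcap\neg\exists s.\top\sqcap\neg\exists s^-.\top,$$
$$\neg\{o\}\sqsubseteq\exists r.\top\sqcap({=}1\,s^-.\top)\sqcap({=}n\,s.\top).$$

For $n=1$, the element $o$ can have any positive number of $r$-predecessors, so the ontology is not finitary. For $n=2$, counting $s$-pairs shows that all models are infinite. Every concept is then equivalent to $\bot$, $\{o\}$, $\neg\{o\}$ or $\top$.

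## 3 Refinement operators and their properties

A *(downward) refinement operator* $\rho$ assigns to each concept $C$ a set $\rho(C)$ of concepts subsumed by $C$. A *chain* is a sequence $C_0,\dots,C_n$ with $C_{i+1}\in\rho(C_i)$. It *goes through* $C_1,\dots,C_n$. The set $\rho^*(C)$ consists of the ends of chains starting in $C$. Two concepts are *weakly equal* if they differ only in the order of conjuncts and disjuncts. Such concepts have the same length $|C|$.

**Definition 2** (Properties) An operator $\rho$ is

- *finite* if every $\rho(C)$ is finite;
- *proper* if $D\in\rho(C)$ implies $D\sqsubset C$;
- *complete* if, whenever $D\sqsubset C$, some member of $\rho^*(C)$ is equivalent to $D$;
- *weakly complete* if the previous condition holds for $C=\top$;
- *non-redundant* if chains with the same start and weakly equal ends go through the same concepts;
- *minimal* if the members of each $\rho(C)$ are pairwise incomparable and lie strictly below $C$ with no concept strictly in between;
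- *$\bot$-finite* if each $\rho^*(C)$ contains finitely many concepts equivalent to $\bot$.

It is *ideal* if it is finite, proper and complete.

The first six properties are those of Lehmann and Hitzler (2010). The seventh is the side hypothesis of their theorem.

## 4 Classifying the property combinations

In this section the language may be any countable description language containing $\top$ and closed under the Boolean connectives. The first result extends the padding idea in Proposition 6 of Lehmann and Hitzler (2010) to arbitrary operators.

**Proposition 1** (Removing redundancy) *For every operator $\rho$ there is a non-redundant operator $\rho'$ that is finite, proper, complete, weakly complete or minimal whenever $\rho$ is.*

*Proof* Enumerate the $\rho$-chains with at least one step so that prefixes come first. Give the chain $\sigma=(C_0,\dots,C_n)$ a code $\hat\sigma=C_n\sqcap\top\sqcap\dots\sqcap\top$ that is longer than $C_0$ and than all earlier codes. Put

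$$\rho'(\hat\sigma)=\{\widehat{\sigma D}\mid D\in\rho(C_n)\},\qquad \rho'(C)=\{\widehat{(C,D)}\mid D\in\rho(C)\}\ \text{ if $C$ is not a code.}$$

Up to equivalence of their members, the $\rho'$-chains from $\hat\sigma$ correspond bijectively to the $\rho$-chains from $C_n$. Likewise those from a non-code $C$ correspond to the $\rho$-chains from $C$. Hence the five properties are inherited.

Every $\rho'$-step increases length and ends in a code. Different codes have different lengths, and each code has at most one $\rho'$-predecessor. So chains with the same start and weakly equal ends are identical. □

**Proposition 2** (Weak completeness) *If a weakly complete operator is minimal, or is finite and proper, then $\mathcal O$ is finitary.*

*Proof* We may assume $\top\not\equiv\bot$. In the first case, take a chain from $C_0=\top$ to $C_n\equiv\bot$. No satisfiable concept lies strictly below any $C_i\sqcap\neg C_{i+1}$, and the disjunction of these $n$ concepts is $\top$. Every concept is therefore equivalent to a disjunction of some of them.

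In the second case, let $\rho(\top)=\{C_1,\dots,C_n\}$. Each $\neg C_i$ is satisfiable by properness. If $C\not\sqsubseteq D$, weak completeness gives an $i$ with $\neg C\sqcup D\sqsubseteq C_i$. Then $\neg C_i$ is subsumed by $C$ but not by $D$. So $\{i\mid\neg C_i\sqsubseteq C\}$ determines $C$ up to equivalence. □

The next argument is that of Proposition 7 of Lehmann and Hitzler (2010).

**Proposition 3** (Completeness and redundancy) *If $\mathcal O$ is not finitary, no operator is complete, non-redundant and $\bot$-finite.*

*Proof* An infinite Boolean algebra has infinitely many pairwise disjoint non-zero elements. Let $A_1,A_2,\dots$ be such concepts. Completeness gives, for each $i$, a chain from $\top$ through some $E_i\equiv A_i$ to an unsatisfiable concept. By $\bot$-finiteness, the chains for some $i\ne j$ have the same end. The chain for $j$ does not go through $E_i$, since $E_i$ and $E_j$ are incomparable. □

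**Theorem 1** (Properties of refinement operators for a given ontology) *If $\mathcal O$ is finitary, some operator has all seven properties of Definition 2. Otherwise the maximal sets of properties that an operator can have are exactly:*

1. {*weakly complete, complete, finite, $\bot$-finite*}
2. {*weakly complete, complete, proper, $\bot$-finite*}
3. {*weakly complete, non-redundant, finite, $\bot$-finite*}
4. {*weakly complete, non-redundant, proper, $\bot$-finite*}
5. {*non-redundant, finite, proper, minimal, $\bot$-finite*}
6. {*weakly complete, complete, non-redundant, finite*}
7. {*weakly complete, complete, non-redundant, proper*}

*Proof* Let $\mathcal O$ be finitary. Map each concept to a set of representatives of the equivalence classes immediately below it, and apply Proposition 1. Only finitely many chains start in any concept, so the result is also $\bot$-finite.

Now let $\mathcal O$ be non-finitary. Let $D_1,D_2,\dots$ represent the classes other than that of $\top$, and let $\top_n$ be the conjunction of $n$ copies of $\top$. The following operators, adapted from Lehmann and Hitzler (2010), realise sets 1–4. Unspecified values are empty.

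1. $\rho(C)=\{C\sqcap\top\}\cup\{D_i\mid i\le|C|,\ D_i\sqsubset C\}$ for $C\not\equiv\bot$.
2. $\rho(C)=\{D_i\mid D_i\sqsubset C\}$.
3. $\rho(\top_n)=\{\top_{n+1},D_n\}$.
4. $\rho(\top)=\{D_1,D_2,\dots\}$.

The empty operator realises set 5. Proposition 1 applied to the first two operators gives sets 6 and 7.

Conversely, the properties of an operator that is not weakly complete lie in set 5. By Proposition 2, a weakly complete operator is not minimal and has at most one of finiteness and properness. By Proposition 3, it has at most two of the three properties named there. This leaves the other six sets. □

Upward operators are treated dually, since negation reverses subsumption.

## 5 Recognising finitary ontologies in $\mathcal{ALC}$ and $\mathcal{ALCQ}$

Write $\exists r.C$ as ${\ge}1\,r.C$. Let $\Gamma$ consist of the concept names and the subconcepts of $\mathcal O$, and let $M$ be the sum of the numbers $n$ over all restrictions ${\ge}n\,r.C$ in $\Gamma$.

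The *colour* of an element is the set of members of $\Gamma$ it satisfies. Here and later, we also read a colour as the conjunction of its members and of the negations of its non-members. Write $t\to u$ if $t\sqcap\exists r.u$ is satisfiable for some $r$.

The *profile* of an element records, for each $r$ and each colour $u$, its number of $r$-successors of colour $u$. In $\mathcal{ALC}$ it only records whether there is one. A colour is *ambiguous* if it occurs with two different profiles, possibly in different models.

**Proposition 4** (Criterion for $\mathcal{ALC}$ and $\mathcal{ALCQ}$) *The ontology $\mathcal O$ is finitary iff*

1. *in the case of $\mathcal{ALCQ}$, every concept ${\ge}(M{+}1)\,r.\top$ is unsatisfiable, and*
2. *no ambiguous colour is reachable from a $\to$-cycle.*

*These conditions can be checked in exponential time, even with numbers in binary.*

*Proof* We use *grafting*: take a disjoint union of models, add a new root, and choose its successors. The result is a model whenever the root gets a satisfiable colour. In particular, the successors of an element may be replaced by arbitrary elements of the same colours.

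Assume both conditions. If no ambiguous colour is reachable from $t$, induction on concepts shows that all elements of colour $t$ have the same type. On the remaining colours $\to$ is acyclic. The type of an element is determined by its colour and, for each $r$, by the set of types of its $r$-successors. In $\mathcal{ALCQ}$ this set is replaced by a multiset of size at most $M$. Induction along $\to$ now gives finitely many types.

Conversely, let $\mathcal O$ be finitary. Suppose that in $\mathcal{ALCQ}$ an element has more than $M$ $r$-successors. One of them, say $b$, is counted by no restriction in $\Gamma$ that is false at the element. Graft finitely many witnesses for the true restrictions and any finite number of copies of $b$. Then ${=}n\,r.\top$ is satisfiable for infinitely many $n$, a contradiction.

For condition 2, let $x_t$ be the number of types of colour $t$. Every type is defined by a concept, so a type determines the sets or multisets just described. Let $t\to u$ via $r$, and fix an element witnessing this. Give all its $r$-successors of colour $u$ one common type and keep its other successors. This yields $x_u$ different types of colour $t$, all with the same profile. Hence $x_t\ge x_u$.

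On a cycle equality holds, so these are all the types of colour $t$. Thus $t$ is not ambiguous. Moreover, $x_{u'}=1$ whenever $t\to u'\ne u$, since otherwise grafting would give a further type. An ambiguous colour has at least two types, so none is reachable from such a $u'$. This proves condition 2.

Given condition 1, $t$ is ambiguous iff $t\sqcap{\ge}n\,r.u$ and $t\sqcap\neg{\ge}n\,r.u$ are both satisfiable for some $r$, $u$ and $n\le M$ (with $n=1$ in $\mathcal{ALC}$). So exponentially many satisfiability tests of polynomial size suffice. Each is in ExpTime (Tobies 2001). □

## 6 Recognising finitary ontologies in $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$

Grafting fails in these languages, since a new root affects its successors and nominals cannot be copied. Instead we bound the number of types in an arbitrary model of a finitary ontology. We isolate a bounded core outside which elements can be copied (Sect. 6.2). We then bound the information that travels outside the core, along simple roles (Sect. 6.4) and non-simple roles (Sect. 6.5). Finally we account for the information that passes through the core (Sect. 6.6).

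### 6.1 Modifying models

Let $\mathcal W$ be the least family of languages that contains every $W(S)$ and is closed under intersection and under left and right quotients by letters. It is finite, computable and closed under inversion, and each of its members is closed under rewriting. Put $S\backslash\Lambda=\{w\mid Sw\in\Lambda\}$. For non-empty $\Lambda$, the language

$$W(S)/\Lambda=\{u\mid u\Lambda\subseteq W(S)\}$$

is an intersection of right quotients and so belongs to $\mathcal W$.

A *$\Lambda$-path* is a path whose word of roles lies in $\Lambda$. For $\Lambda\in\mathcal W$ we introduce a constructor $\langle\Lambda\rangle C$, true where some $\Lambda$-path leads into $C$. Expressions of this form are called *goals*. Concepts of the original language are called *ordinary*. For non-simple $S$, we regard the ordinary concept $\exists S.C$ as the goal $\langle W(S)\rangle C$.

A *counting restriction* is a restriction ${\ge}n\,S.C$ of the language with $S$ simple, where $\exists S.C$ is the case $n=1$. We call $(S,C)$ a *counting pair* if $S$ is simple and, in $\mathcal{SHOIN}$, $C=\top$.

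**Definition 3** (Colours and edges) A finite set $\Gamma$ is *closed* if it contains all atoms and the concepts of $\mathcal O$, is closed under subconcepts, and contains with $\langle\Lambda\rangle C$ all $\langle\Lambda'\rangle C$ for $\Lambda'\in\mathcal W$. Relative to $\Gamma$ we use these notions.

- The *colour* $\operatorname{col}a$ is the set of members of $\Gamma$ true at $a$.
- For $a\ne b$, the *label* of $(a,b)$ is the set of simple roles containing $(a,b)$. The pair is an *edge* if its label is non-empty. The *kind* of an edge consists of $\operatorname{col}a$, the label and $\operatorname{col}b$.
- An edge $(a,b)$ is *tight* if $\Gamma$ contains a counting restriction ${\ge}n\,S.C$ that is false at $a$, with $S$ in the label and $C$ true at $b$. This depends only on the kind.
- For colours $\alpha,\beta$, the triple $(\alpha,S,\beta)$ is *admissible* if, for all goals $\langle\Lambda\rangle C\in\Gamma$,
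$$\langle S\backslash\Lambda\rangle C\in\beta\Rightarrow\langle\Lambda\rangle C\in\alpha\quad\text{and}\quad\langle S^-\backslash\Lambda\rangle C\in\alpha\Rightarrow\langle\Lambda\rangle C\in\beta.$$

Every $S$-pair of a model has an admissible triple. Extra non-tight edges leaving an element do not change which counting restrictions of $\Gamma$ it satisfies.

The *closure* of an interpretation interprets each $S$ by the pairs joined by a $W(S)$-path. It satisfies all role inclusions.

**Lemma 1** (Transfer) *Let $\mathcal I$ be a model, $\Gamma$ closed, $\mathcal G$ an interpretation, and $\pi:\Delta^{\mathcal G}\to\Delta^{\mathcal I}$ a surjection. Assign to each $x$ the colour of its origin $\pi x$. Suppose that, for the assigned colours:*

1. *$x$ satisfies the same concept names and nominals as $\pi x$, has all loops of $\pi x$, and has no other simple loop;*
2. *all edges have kinds occurring in $\mathcal I$, and all role pairs have admissible triples;*
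3. *a counting restriction ${\ge}n\,S.C\in\Gamma$ is in $\operatorname{col}x$ iff $x$ has at least $n$ $S$-successors whose colour contains $C$;*
4. *if $\langle\Lambda\rangle C\in\operatorname{col}x$, a $\Lambda$-path leads from $x$ to an element whose colour contains $C$.*

*Then the closure of $\mathcal G$ is a model in which the assigned colours are the true colours. If condition 4 is assumed only for $\Lambda=W(S)$ with $S$ non-simple, the closure is still a model, and the assigned colours are correct on ordinary concepts.*

*Proof* By conditions 1 and 2, the closure leaves simple roles unchanged and satisfies the role axioms. We show by induction that a member of $\Gamma$ holds exactly where it is assigned. Atoms and Boolean connectives are immediate. For $\exists U.C$ use surjectivity, and for counting restrictions use condition 3.

An assigned goal holds by condition 4. Conversely, a $\Lambda$-path into $C$ in the closure expands to a $\Lambda$-path in $\mathcal G$. The quotient $\Lambda'$ of $\Lambda$ by its word contains the empty word, so $\langle\Lambda'\rangle C$ is assigned to its end. Admissibility, applied backwards along the path, shows that $\langle\Lambda\rangle C$ is assigned to its start.

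The concept inclusions now hold because they hold in $\mathcal I$. For the last claim, restrict the induction to ordinary concepts. □

We call the last claim the *weak form* of the lemma. Most of our modifications add trees to $\mathcal I$.

**Definition 4** (Trees and cones) Let $Z\subseteq\Delta^{\mathcal I}$ contain the named elements. A *tree over $Z$* for $b\notin Z$ has a new root $x$ with origin $b$. For each edge $(b,c)$, the root gets one edge with the same label.

- If $c\in Z$, this edge leads to $c$.
- Otherwise we choose an edge $(a',c')$ of $\mathcal I$ of the same kind with $c'\notin Z$. The new edge leads to the root of a *cone* for $(a',c')$.

A cone for $(a',c')$ is built like a tree for $c'$, but omitting the edge $(c',a')$. Each new node $y$ also gets the concept names and loops of $\pi y$. For non-simple $S$, it gets the $S$-pair $(y,c)$ whenever $(\pi y,c)\in S^{\mathcal I}$. A tree or cone is *faithful* if every choice in it is $(a',c')=(b,c)$.

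The parent edge takes the place of the omitted edge. So the edges at a new node correspond bijectively to those at its origin, with the same kinds. The weak form of Lemma 1 therefore applies to $\mathcal I$ with a tree added, provided that the new edges leaving $Z$ are not tight.

### 6.2 The core of a model

Until the end of Sect. 6.6 we assume that $\mathcal O$ is finitary. A bound is called *computable* if an algorithm that halts on all ontologies obtains it from $\mathcal O$.

Under this assumption, every concept with goals is equivalent to an ordinary one. Indeed, the concepts $\bigsqcup_{w\in\Lambda,|w|\le n}\exists w.C$ increase with $n$, so they are eventually equivalent to $\langle\Lambda\rangle C$.

Let $\Gamma_{\mathcal O}$ be the least closed set, $k$ a computable bound on its number of kinds, and $M$ the sum of the numbers in its counting restrictions. At most $M$ tight edges leave any element. Let $Z_0$ be the set of named elements, and let $Z_{j+1}$ add to $Z_j$ the targets of the tight edges leaving it. In all models these sets are defined by the concepts

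$$Z_0=\bigsqcup_{o\in N_I}\{o\},\qquad Z_{j+1}=Z_j\sqcup\bigsqcup\big(C\sqcap\exists S^-.(Z_j\sqcap\neg{\ge}n\,S.C)\big),$$

where the last disjunction ranges over the counting restrictions of $\Gamma_{\mathcal O}$.

**Lemma 2** (Bounded core) $Z_{2k+2}\equiv Z_{2k+1}$.

*Proof* Otherwise some model $\mathcal I$ has a path $a_0,\dots,a_{2k+2}$ of tight edges in which $a_i$ first appears in $Z_i$. Let $E_j$ be the set of kinds of edges with target outside $Z_j$. These sets decrease, so $E_j=E_{j+1}$ for some $j\le k$. Hence cones over $Z_j$ can be built with all origins outside $Z_{j+1}$. There are also indices $k+1\le p<q\le2k+1$ such that $(a_p,a_{p+1})$ and $(a_q,a_{q+1})$ have the same kind.

Delete the simple roles between $a_q$ and $a_{q+1}$. Join these elements by a path of new nodes whose origins are $a_{p+1},\dots,a_q$, repeated $t$ times, with the corresponding labels. Complete each new node as in Definition 4, treating its remaining edges with cones of the form just described. Every new origin lies outside $Z_{j+1}$, so no new edge leaving $Z_j$ is tight. The weak form of Lemma 1 gives a model.

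The inserted path is tight, so its middle node lies in some $Z_n$. A tight path from a named element can enter the new nodes only at the two ends of the inserted path. Hence $n\ge t/2$. Since $t$ is arbitrary, the concepts $Z_n$ never stabilise, although $\mathcal O$ is finitary. □

We call $K=Z_{2k+1}$ the *core*. In any model it has at most $k_0=|N_I|(M+1)^{2k+1}$ elements. All other elements are *outer*. Put $\delta=M+k_0+1$.

**Lemma 3** (Degrees) *In every model $\mathcal I$:*

1. *Fewer than $\delta$ edges leave any outer element.*
2. *If $(S,C)$ is a counting pair and a core element has an outer $S$-successor in $C$, then it has infinitely many $S$-successors in $C$.*

*Proof* For claim 1, it suffices to show that every edge $(a,b)$ between outer elements is tight for $\Gamma_{\mathcal O}$. Suppose not, and let $S$ be in its label. Add the faithful tree over $K$ for $a$. At its root keep only finitely many edges, enough to witness the true counting restrictions. Then add $t$ edges of the kind of $(a,b)$, each leading to a cone for $(a,b)$.

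By Lemma 2, no new edge leaving $K$ is tight, so the weak form of Lemma 1 applies. The root has a finite number, at least $t$, of $S$-successors. Thus ${=}n\,S.\top$ is satisfiable for infinitely many $n$, a contradiction.

For claim 2, take a counterexample in $\mathcal I$ with $C$ ordinary and as short as possible. Let $\Gamma$ be the least closed set containing $C$. No edge from a core element to an outer one is tight for $\Gamma$. For restrictions in $\Gamma_{\mathcal O}$ this is Lemma 2. A subconcept ${\ge}n\,S'.C'$ of $C$ making such an edge tight would have $n\ge2$, and $(S',C')$ would give a shorter counterexample.

So Lemma 1 applies to the union of $t$ copies of $\mathcal I$ identified along the core. In the resulting model, the core element in question has a finite number, at least $t$, of $S$-successors in $C$. This is again a contradiction. □

We will use two consequences.

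**(A)** For every closed $\Gamma$, no edge from a core element to an outer element is tight.

**(B)** For every counting pair $(S,C)$, each element has at most $\delta$ or infinitely many $S$-successors in $C$.

### 6.3 Local types

Let $\Gamma_0$ be the least closed set containing $K$. Let $\Gamma_{d+1}$ be the least closed set that contains $\Gamma_d$ and, for every $\tau\subseteq\Gamma_d$ read as a colour,

- all goals $\langle\Lambda\rangle\tau$, and
- all counting restrictions ${\ge}n\,S.\tau$ and ${\ge}n\,S.\top$ with $n\le\delta+1$.

These sets are computable. Identifying all infinite cardinalities, we obtain from (B):

**(C)** If $C$ is a union of $\Gamma_d$-colours, the $\Gamma_{d+1}$-colour of an element determines which goals $\langle\Lambda\rangle C$ it satisfies. For counting pairs $(S,C)$, it also determines the number of its $S$-successors in $C$.

Fix $d\ge1$. Unless stated otherwise, colours now refer to $\Gamma_d$.

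**Definition 5** (Global and local pairs) For non-simple $S$, the triple $(\alpha,S,\beta)$ is *global* if there are a $\Gamma_{d-1}$-colour $\kappa$ containing $K$ and $\Lambda_1,\Lambda_2\in\mathcal W$ with

$$\Lambda_1\Lambda_2\subseteq W(S),\qquad\langle\Lambda_1\rangle\kappa\in\alpha,\qquad\langle\Lambda_2^-\rangle\kappa\in\beta.$$

Otherwise it is *local*. An $S$-pair is global or local according to its triple.

These notions are invariant under inversion. If $uv\in W(S)$, let $\Lambda_2$ be the left quotient of $W(S)$ by $u$ and let $\Lambda_1=W(S)/\Lambda_2$. Then $u\in\Lambda_1$ and $v\in\Lambda_2$. This shows:

**(D)** In a model, no $W(S)$-path joining the ends of a local $S$-pair contains a core element.

**Definition 6** (Local types) Let $0\le i\le h$. An $S$-successor $y$ of $x$ is *visible at stage $i$* if $x$ is outer and either $S$ is simple, or $S$ is among $R_1,R_1^-,\dots,R_i,R_i^-$ and the pair is local.

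For elements of arbitrary models, $x\sim_{i,0}x'$ means that they have the same colour. We put $x\sim_{i,n+1}x'$ if they have the same colour and, for every role $S$, their visible $S$-successors meet the same $\sim_{i,n}$-classes. In $\mathcal{SROIQ}$, for simple $S$, we also require equally many such successors in each class.

By (C), the $\sim_{i,n}$-classes are unions of $\Gamma_{d+n}$-colours. As $\mathcal O$ is finitary, there is an $n_0$ with ${\sim_{i,n}}={\sim_{i,n_0}}$ for all $i$ and all $n\ge n_0$. We need no bound on $n_0$. The $\sim_{i,n_0}$-classes are the *$i$-types*. The $i$-type of an element determines the $i$-types of its visible successors. The usual partition refinement argument gives:

**(E)** Suppose that a set $Y$ contains all outer visible successors of its members and meets at most $N$ classes of $\sim_{i,N}$. Then on $Y$ the relation $\sim_{i,N}$ is equality of $i$-types.

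Indeed, two consecutive relations among $\sim_{i,0},\dots,\sim_{i,N}$ agree on $Y$, and they all agree on core elements. All later ones then agree as well.

### 6.4 Simple roles

**Lemma 4** (Stage 0) *The number of $0$-types in a model $\mathcal I$ has a bound computable from $\mathcal O$ and $d$.*

*Proof* Write $\sim_n$ for $\sim_{0,n}$. The *rank* of a goal at an element satisfying it is the length of a shortest witnessing path. The *sort* of an edge $(a,b)$ between outer elements consists of its kind and a total preorder. This preorder compares by rank all the goals of $\Gamma_d$ true at the two ends, each tagged with its end. Let $m\ge2$ be a computable bound on the number of sorts.

In this proof all trees are over $K$, and all choices in Definition 4 preserve sorts. By Lemma 3, these trees are finitely branching.

*Step 1: types in trees.* We claim that Lemma 1 applies in full to $\mathcal I$ with a tree added whose cones are faithful from some depth on. By (A), only condition 4 at new nodes needs proof.

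Let a goal $g=\langle\Lambda\rangle C$ be assigned to a node $x$. If its rank at $\pi x$ is zero, we are done. Otherwise a shortest witnessing path starts with an $S$-step to some $b$, where $g'=\langle S\backslash\Lambda\rangle C$ has smaller rank. If $S$ is non-simple or $b\in K$, then $x$ has an $S$-step to $b$, and we finish inside $\mathcal I$. In the remaining cases, follow the corresponding loop or tree edge and continue with $g'$. Each move along a tree edge strictly descends in the preorder of that edge.

If this process returns to a node $x$, the rank of the current goal at $\pi x$ has strictly decreased. To see this, use induction on the number of moves. It suffices to consider a first return. This is either a loop, or a move to a neighbour $y$, a possibly empty return to $y$, and a move back. In the latter case all three comparisons take place in the preorder of the edge $(x,y)$.

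Hence each node is visited finitely often. An infinite process would eventually stay within faithful cones, where the rank drops with every move. So the process ends, and the claim follows.

The relations $\sim_n$ make sense in any tree, using the assigned colours. Cutting a tree at a large depth and continuing faithfully preserves the $\sim_n$-class of a given node, and places that node in a model. Thus ${\sim_n}={\sim_{n_0}}$ for $n\ge n_0$ also holds for nodes of arbitrary trees, and these nodes have $0$-types.

*Step 2: default cones.* Say that a sort $f$ *follows* $e$ if some edges $(a,b)$ and $(b,c)$ of $\mathcal I$ with $c\ne a$ have sorts $e$ and $f$. Call $e$ *long* if it starts an infinite sequence of sorts, each following the previous one.

Fix a representative edge for each sort occurring in $\mathcal I$. For a long sort, choose one that is continued in this way by an edge of long sort. The *default cone* $T_e$ is the cone for the representative of $e$ in which only representatives are chosen. Its subcones are default cones. It is infinite if $e$ is long. It is also infinite if its height is at least $m$, because a sort then repeats along a branch.

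Call a tree *special* if it is infinite and its cones are default cones from some positive depth on. Fix such a depth for each special tree, and call the nodes at or below it *deep*. Induction on $n$ shows:

$(*)$ If two deep nodes have cone $T_e$ and their parents are $\sim_n$-equivalent, then corresponding nodes of the two cones are $\sim_{n+1}$-equivalent.

So the $0$-type of a deep node with cone $T_e$ is $F_e(p)$, where $p$ is the $0$-type of its parent and $F_e$ is a partial function independent of the tree. A non-empty composition of these functions has at most one fixed point. For two fixed points have the same colour, and by $(*)$ they are then $\sim_n$-equivalent for all $n$.

*Step 3: special trees contain at most $N=(m+1)^{2m}$ $0$-types altogether.* Write $p\to q$ if $q=F_e(p)$ for some $e$. Let $\Phi$ be the set of $0$-types on closed $\to$-walks of length between $1$ and $m$. Uniqueness of fixed points gives $|\Phi|\le(m+1)^m$.

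We show that $p\to q\in\Phi$ implies $p\in\Phi$. Let $p'$ precede $q$ on such a closed walk. We may assume $p\notin\{p',q\}$. Take a deep node of $0$-type $q$ whose parent has $0$-type $p'$. Like every node of $0$-type $q$, it has a successor of $0$-type $p$ along a simple role. That successor is not the node itself, its parent or a core element. So it is a child. Hence $q\to p$, and $p$ lies on a closed walk of length two.

Next, every deep node with an infinite cone has its $0$-type in $\Phi$. For each infinite $T_e$, select a child of its root whose cone is infinite. Following these selections gives a branch $v_0,v_1,\dots$ whose cones are periodic from some index $j$ on, with period $\ell\le m$. By $(*)$, $v_{j+n}\sim_n v_{j+n+\ell}$ for all $n$. So the $0$-type of $v_{j+n_0}$ is in $\Phi$, and by the previous paragraph so is that of $v_0$.

If two different $0$-types are adjacent somewhere in a tree, every node of the one is adjacent to a node of the other. There are finitely many $0$-types, so each $0$-type of a tree occurs within bounded distance of every node. In a special tree it therefore occurs at arbitrarily large depth. The ancestor $m$ levels above such an occurrence is deep and has an infinite cone. So the $0$-type results from a member of $\Phi$ by applying $m$ functions $F_e$. This gives the bound $N$.

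*Step 4: return to $\mathcal I$.* Call an outer element $a$ *tall* if its faithful tree has height greater than $N+m$. Replace the cones at depth $N+1$ of this tree by default cones. Some branch has $m+1$ edges entering the depths $N+1,\dots,N+m+1$. A sort repeats among them, so the first has a long sort. The new tree is therefore special, and its root is still $\sim_N$-equivalent to $a$. By Step 3, the tall elements meet at most $N$ classes of $\sim_N$.

Consider the components into which the edges divide the outer elements. By (E), the components consisting entirely of tall elements contain at most $N$ $0$-types in total.

Any other component is the set of origins of a faithful tree of height at most $N+m$, and passing to origins preserves $0$-types. These $0$-types depend only on the shape of the tree and on its colours, simple loops and kinds of edges. Since degrees are below $\delta$, there is a computable bound on the number of possibilities. Finally, the $0$-type of a core element is determined by its colour. □

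### 6.5 Non-simple roles

**Lemma 5** (Factors) *Let $R$ be symmetric and transitive, and let $S,S'\in\{R,R^-\}$. If $SvS'$ is a factor of a word in $W(R)$, then $RvR\in W(R)$.*

*Proof* Note that $W(R)=W(R^-)$. We show by induction on derivations that $uSu'\in W(R)$ implies $uS\in W(R)$ and $Su'\in W(R)$. This is clear for the empty derivation. Otherwise the marked letter descends from an occurrence of $R$ or $R^-$ produced by the first rule. Up to inversion, this rule produces $R^-$, $RR$, $wR$ or $Rw$.

Apply the induction hypothesis to that occurrence. If the rule produced other material on the side to be retained, keep the rule and the derivation of that material. Otherwise omit the rule. This proves the claim.

Two applications give $SvS'\in W(R)$. By symmetry, $S$ and $S'$ can be rewritten to $R$. □

**Lemma 6** (Stage $i$) *Let $i\ge1$. A model $\mathcal I$ with $m$ $(i-1)$-types has at most $m(2^m+1)$ $i$-types.*

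*Proof* Put $R=R_i$. Visibility refers to stage $i$. A *component* is a connected component of the outer elements under the visible successor relation, which is symmetric on outer elements.

*Step 1: gluings.* Take copies of $\mathcal I$ identified along the core. Add *links*, that is, $R$-pairs between outer elements with admissible triples. We call the closure of the result a *gluing*. Paths in a gluing will be paths in the structure before closure. By (A) and Lemma 1, a gluing is a model in which all elements have the colours of their origins.

For $j<i$, a local $R_j$-pair of a gluing is witnessed by a path that avoids the core, by (D). This path uses no link, since $R$ and $R^-$ do not occur in $W(R_j)$. So it stays in one copy. Hence all elements also have the $(i-1)$-types of their origins.

Call an outer element $x$ of a gluing *saturated* if it has an $S$-successor of $(i-1)$-type $\tau$ whenever

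- $S\in\{R,R^-\}$,
- $\tau$ is the $(i-1)$-type of an outer element of $\mathcal I$, and
- $(\operatorname{col}x,S,\operatorname{col}\tau)$ is admissible and local.

For saturated $x$, the set of $(i-1)$-types of its visible $S$-successors depends only on its colour. Induction on $n$ gives:

$(**)$ Let $x$ and $x'$ be elements of gluings with the same $(i-1)$-type. If all outer elements within $n$ visible steps of $x$ or $x'$ are saturated, then $x\sim_{i,n}x'$.

Let $\mathcal J$ be the gluing of a single copy with all possible links. All its outer elements are saturated, so it has at most $m$ $i$-types.

*Step 2: exceptional components.* Suppose for the moment that $R$ is symmetric and transitive. Then $R^{\mathcal I}$ is an equivalence relation on its field, and membership in the field is determined by colour.

Within one class, either all pairs are global or all are local. Indeed, let $(y,z)$ be global via $\kappa,\Lambda_1,\Lambda_2$, and let $x$ be in the same class. Since $R\Lambda_1\subseteq W(R)/\Lambda_2$, the pair $(x,z)$ is global via $\kappa$, $W(R)/\Lambda_2$ and $\Lambda_2$. By inversion, the second entry can be changed too. In particular, the colour of an element determines whether it lies in a local class.

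For arbitrary $R$, call a component of $\mathcal I$ *exceptional* if it has no local $R$-pair, or if $R$ is symmetric and transitive and the component contains exactly one local class. Associate with it the set of $(i-1)$-types in that class, or the empty set in the first case.

By induction on $n$, elements of exceptional components with the same $(i-1)$-type and the same associated set are $\sim_{i,n}$-equivalent. Together with the core elements, they account for at most $m2^m$ $i$-types. It remains to show that every $i$-type in a non-exceptional component $X$ occurs in $\mathcal J$.

*Step 3: a chain of copies.* Choose local $R$-pairs $(a_0,b_0)$ and $(a_1,b_1)$ in $X$. They may coincide, but if $R$ is symmetric and transitive, choose them in different classes. Take copies $\mathcal I_0,\mathcal I_1,\dots$ and add these *chain links*:

- for even $j$, from $a_0$ in $\mathcal I_j$ to $b_0$ in $\mathcal I_{j+1}$;
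- for odd $j$, from $a_1$ in $\mathcal I_{j+1}$ to $b_1$ in $\mathcal I_j$.

Next, saturate every outer element of the copies $\mathcal I_j$ with $j>n_0$. For each required successor, attach a new copy of $\mathcal I$ by a single link. Saturate the attached copies in the same way, recursively. Say that the outer elements of $\mathcal I_j$, and of the copies hanging from it, have *level* $j$.

We claim that a $W(R)$-path avoiding the core uses at most one chain link, possibly repeatedly. There are three cases.

- If $R$ is not transitive, a word in $W(R)$ has at most one letter from $\{R,R^-\}$.
- If $R$ is not symmetric, no word in $W(R)$ contains $R^-$. All chain links lead from even to odd levels, so none can be taken after the first.
- Let $R$ be symmetric and transitive, and suppose that two consecutive uses of chain links involve different links. Both meet a copy $\mathcal I_j$, at elements whose origins lie in different classes. Between the two uses, every excursion into an attached copy returns by the link through which it left. Removing the excursions leaves consecutive paths inside $\mathcal I_j$, each immediately preceded and followed by a link. The ends of each such path lie in the field of $R$, so their origins have $R$-loops in $\mathcal I$. Its word $v$ satisfies $RvR\in W(R)$ by Lemma 5. Thus the origins of its two ends lie in the same class. Chaining these paths gives a contradiction.

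By the claim and (D), a visible step changes the level by at most one. From a level below $n_0$, the witnessing paths do not reach attached copies, so they project to paths in $\mathcal I$. Induction on $n$ now shows that $x\sim_{i,n}\pi x$ whenever $x$ has level $j$ and $j+n\le n_0$. In particular, the elements of $\mathcal I_0$ have the $i$-types of their origins.

By $(**)$, the elements of $\mathcal I_{2n_0+1}$ have $i$-types occurring in $\mathcal J$. The chain links are local, so the copies of $X$ in all $\mathcal I_j$ lie in one component. The property of having an $i$-type from $\mathcal J$ passes to visible successors. Hence all $i$-types of $X$ occur in $\mathcal J$. □

Lemmas 4 and 6 give a computable bound $N(d)$ on the number of $h$-types in any model, for the colours $\Gamma_d$.

### 6.6 Bounding the number of concepts

**Lemma 7** (Stable core) *Suppose that in a model $\mathcal I$, core elements with the same $\Gamma_{d-1}$-colour have the same $\Gamma_{d+N(d)+1}$-colour. Then $\mathcal I$ realises at most $N(d)$ types.*

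*Proof* By (E), the $h$-types in $\mathcal I$ are unions of $\Gamma_{d+N(d)}$-colours. We show by induction that the extension of every ordinary concept is a union of $h$-types. Atoms, Boolean connectives and $\exists U.C$ are immediate. Consider a restriction on a role $S$ with filler $C$, and let $a$ and $a'$ have the same $h$-type.

If they are core elements, they agree on the restriction by the hypothesis and (C). If they are outer and $S$ is simple, they agree by Definition 6, or by their colour in the case of ${\ge}n\,S.\top$.

Finally, let them be outer, let $S$ be non-simple, and let $b$ be an $S$-successor of $a$ in $C$. If $(a,b)$ is local, Definition 6 gives an $S$-successor of $a'$ in $C$.

Otherwise take $\kappa,\Lambda_1,\Lambda_2$ as in Definition 5. A $\Lambda_1$-path leads from $a'$ to some $c'$ of colour $\kappa$, and a $\Lambda_2$-path leads from some $c$ of colour $\kappa$ to $b$. So $c$ satisfies $\langle\Lambda_2\rangle C$. By the hypothesis and (C), so does $c'$. Since $\Lambda_1\Lambda_2\subseteq W(S)$, the element $a'$ satisfies $\exists S.C$. □

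**Proposition 5** (Computable bound) *There is a computable function $f$ such that every finitary $\mathcal{SHOIN}$ or $\mathcal{SROIQ}$ ontology $\mathcal O$ has at most $f(\mathcal O)$ concepts up to equivalence.*

*Proof* Put $d_0=1$ and $d_{j+1}=d_j+N(d_j)+2$. In any model, the $\Gamma_{d_j-1}$-colours give successively finer partitions of the at most $k_0$ core elements. For some $j\le k_0$, the partitions for $j$ and $j+1$ coincide. By Lemma 7, the model realises at most $\max_{j\le k_0}N(d_j)$ types.

Describe the model by a table with one row for each of its types. A row records the true atoms and, for each role, the rows in which successors occur. For simple roles it also records the number of successors, in total for $\mathcal{SHOIN}$ and per row for $\mathcal{SROIQ}$. These data are well defined because every type is defined by a concept. By (B), the numbers lie in $\{0,\dots,\delta,\infty\}$.

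By induction on concepts, the table determines the type of each row. There is a computable bound $T$ on the total number of rows in all possible tables. Take $f(\mathcal O)=2^T$. □

### 6.7 The decision procedure

We now drop the assumption that $\mathcal O$ is finitary. Example 1 shows that we must be able to tell large finite numbers of successors from infinite ones.

For this we use a result of Benedikt et al. (2020, Corollary 5). Extend two-variable first-order logic with equality by quantifiers $\exists^X$, which state that the number of witnesses lies in an ultimately periodic set $X\subseteq\mathbb N\cup\{\infty\}$. Then satisfiability over arbitrary structures is decidable.

**Lemma 8** (Finite counts) *Given $\mathcal O$, a number $n$ and a counting pair $(S,C)$ with $C$ ordinary, it is decidable whether some element of some model has a finite number, at least $n$, of $S$-successors in $C$.*

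*Proof* Let $\Gamma$ be the least closed set containing $C$, and take a unary predicate $P_E$ for each $E\in\Gamma$. Let $\psi$ state the following, all of which is expressible with two variables and counting:

- the role axioms, except inclusions with a non-simple right-hand side;
- the concept inclusions, written with the predicates $P_E$;
- that each nominal has exactly one element;
- the defining equivalence for each $P_E$ where $E$ is not a goal;
- for goals, $P_E(x)\to P_{\langle\Lambda\rangle E}(x)$ if $\Lambda$ contains the empty word, and $S'(x,y)\wedge P_{\langle S'\backslash\Lambda\rangle E}(y)\to P_{\langle\Lambda\rangle E}(x)$ for all roles $S'$;
- $P_{\langle W(S')\rangle E}(x)\to\exists y\,(S'(x,y)\wedge P_E(y))$ for non-simple $S'$.

Every model of $\mathcal O$ expands to a structure satisfying $\psi$. Conversely, take the closure of a structure satisfying $\psi$. Its simple roles are unchanged, and the induction of Lemma 1 shows that each ordinary $E\in\Gamma$ has extension $P_E$. So the closure is a model of $\mathcal O$. It therefore suffices to test the satisfiability of

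$$\psi\wedge\exists x\,\exists^{\{n,n+1,\dots\}}y\,(S(x,y)\wedge P_C(y)),$$

where the displayed set does not contain $\infty$. □

**Theorem 2** (Deciding the available properties) *Let $\mathcal L\in\{\mathcal{ALC},\mathcal{ALCQ},\mathcal{SHOIN},\mathcal{SROIQ}\}$. Given an $\mathcal L$ ontology $\mathcal O$ and any set of the properties in Definition 2, it is decidable whether some $\mathcal L$ refinement operator for $\mathcal O$ has all of them. In particular, the existence of an ideal operator is decidable. This problem is*

1. *ExpTime-complete for $\mathcal{ALC}$ and $\mathcal{ALCQ}$,*
2. *coNExpTime-hard for $\mathcal{SHOIN}$,*
3. *coN2ExpTime-hard for $\mathcal{SROIQ}$.*

*Proof* By Theorem 1 it suffices to decide whether $\mathcal O$ is finitary, and this holds iff an ideal operator exists. Proposition 4 handles $\mathcal{ALC}$ and $\mathcal{ALCQ}$. For the other two languages, subsumption is decidable (Horrocks et al. 2006), and we run two searches in parallel.

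The first looks for $f(\mathcal O)+1$ pairwise inequivalent concepts. By Proposition 5, it succeeds iff $\mathcal O$ is not finitary.

The second looks for a finite set $\Xi$ of ordinary concepts containing the atoms, and a number $n\ge1$, such that:

- applying any constructor, with numbers at most $n$, to members of $\Xi$ gives a concept equivalent to a member of $\Xi$;
- for each counting pair $(S,C)$ with $C\in\Xi$, no element of any model has a finite number, at least $n$, of $S$-successors in $C$.

Both conditions are decidable, the second by Lemma 8. The second implies ${\ge}n'\,S.C\equiv{\ge}n\,S.C$ for all $n'\ge n$. So if both hold, $\Xi$ represents all concepts. Conversely, if $\mathcal O$ is finitary, then by (B) the search succeeds with $n=\delta+1$ and a full set of representatives together with the atoms. Thus exactly one search succeeds.

For the lower bounds we reduce from inconsistency. Consistency is ExpTime-hard for $\mathcal{ALC}$ (Schild 1991), NExpTime-hard for $\mathcal{SHOIN}$ (Tobies 2000) and N2ExpTime-hard for $\mathcal{SROIQ}$ (Kazakov 2008).

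Given $\mathcal O$, first replace each axiom stating reflexivity of $r$ by $r'\sqsubseteq r$ and $\top\sqsubseteq\exists r'.\mathsf{Self}$, with $r'$ new. Then take a new concept name $A$ and proceed as follows.

- Replace each inclusion $C\sqsubseteq D$ by $A\sqcap C\sqsubseteq D$, and each $\exists U.C$ by $\exists U.(A\sqcap C)$.
- State that $A$ contains all named elements and the domains and ranges of all role names.
- Take new role names $r_0$ and $r_1$, and add $\top\sqsubseteq\exists r_0.A$.

If $\mathcal O$ is inconsistent, so is the result, which is therefore finitary. Otherwise the result has infinite models, obtained by adding elements outside $A$. As $r_1$ is unconstrained, the concepts $\exists r_1.\top,\ \exists r_1.\exists r_1.\top,\dots$ are then pairwise inequivalent. □

## 7 Related work

Earlier work bears on this paper in two ways: through results on refinement operators, and through techniques for expressive description logics.

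Van der Laag and Nienhuys-Cheng (1994) related the existence of ideal operators to covers in quasi-orders. Badea and Nienhuys-Cheng (2000) studied operators for $\mathcal{ALER}$. The closest work is Lehmann and Hitzler (2010). Their five combinations are sets 1–5 of Theorem 1 with minimality and $\bot$-finiteness deleted. Proposition 2 extends their result on minimality in $\mathcal{AL}$ to every non-finitary ontology in a language with the Boolean connectives.

For $\mathcal{EL}$, Lehmann and Haase (2009) constructed an ideal operator, while results of Kriegel (2019) show that general TBoxes can rule one out. Ten Cate et al. (2023) study chain lengths and sample efficiency of such operators. Proposition 2 has a counterpart in the theorem of ten Cate and Koudijs (2024) that a normal modal logic admits finite characterisations by examples iff it is locally tabular. We know of no earlier procedure that decides, for a given ontology in one of the four languages, whether an ideal operator exists.

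Several tools in Sect. 6 are borrowed. The treatment of role inclusions by regular languages is due to Horrocks and Sattler (2004), and the encoding of goals in Lemma 8 follows their elimination as in Kazakov (2008). Closed sets are a version of the closure of Fischer and Ladner (1979). The rank preorders in Lemma 4 serve the same purpose as the annotations for two-way automata in Vardi (1998). A finite core with trees attached is familiar from the tableau algorithm of Horrocks and Sattler (2007). Lukumbuzya and Šimkus (2021) decide a different finiteness question for $\mathcal{ALCHOIQ}$, namely whether the extension of a given predicate has bounded size.

## 8 Conclusions and further work

For a language with the Boolean connectives, the properties that a refinement operator can combine depend on a single feature of the ontology: whether it leaves finitely many concepts up to equivalence. We have shown that this feature is decidable in all four languages considered by Lehmann and Hitzler, and we have found its exact complexity for $\mathcal{ALC}$ and $\mathcal{ALCQ}$.

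The exact complexity for $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$ remains open, as our proof gives no elementary upper bound. Datatypes are not covered. The operators in Theorem 1 establish what is possible and are not designed for efficiency, so practical ideal operators for finitary ontologies are another subject for further work.

## References

Badea, L., & Nienhuys-Cheng, S.-H. (2000). A refinement operator for description logics. In *Proceedings of ILP 2000* (pp. 40–59).

Benedikt, M., Kostylev, E. V., & Tan, T. (2020). Two variable logic with ultimately periodic counting. In *Proceedings of ICALP 2020*. arXiv:2006.01193.

Fischer, M. J., & Ladner, R. E. (1979). Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences*, *18*, 194–211.

Horrocks, I., Kutz, O., & Sattler, U. (2006). The even more irresistible SROIQ. In *Proceedings of KR 2006* (pp. 57–67).

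Horrocks, I., & Sattler, U. (2004). Decidability of SHIQ with complex role inclusion axioms. *Artificial Intelligence*, *160*, 79–104.

Horrocks, I., & Sattler, U. (2007). A tableau decision procedure for SHOIQ. *Journal of Automated Reasoning*, *39*, 249–276.

Kazakov, Y. (2008). RIQ and SROIQ are harder than SHOIQ. In *Proceedings of KR 2008*.

Kriegel, F. (2019). *Constructing and extending description logic ontologies using methods of formal concept analysis*. Dissertation, TU Dresden.

Lehmann, J., & Haase, C. (2009). Ideal downward refinement in the EL description logic. In *Proceedings of ILP 2009* (pp. 73–87).

Lehmann, J., & Hitzler, P. (2010). Concept learning in description logics using refinement operators. *Machine Learning*, *78*, 203–250.

Lukumbuzya, S., & Šimkus, M. (2021). Bounded predicates in description logics with counting. In *Proceedings of IJCAI 2021* (pp. 1966–1972).

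Schild, K. (1991). A correspondence theory for terminological logics: preliminary report. In *Proceedings of IJCAI 1991*.

ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2023). SAT-based PAC learning of description logic concepts. In *Proceedings of IJCAI 2023*. arXiv:2305.08511.

ten Cate, B., & Koudijs, R. (2024). Characterising modal formulas with examples. *ACM Transactions on Computational Logic*. arXiv:2304.06646.

Tobies, S. (2000). The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *Journal of Artificial Intelligence Research*, *12*, 199–217.

Tobies, S. (2001). *Complexity results and practical algorithms for logics in knowledge representation*. Dissertation, RWTH Aachen.

van der Laag, P. R. J., & Nienhuys-Cheng, S.-H. (1994). Existence and nonexistence of complete refinement operators. In *Proceedings of ECML 1994* (pp. 307–322).

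Vardi, M. Y. (1998). Reasoning about the past with two-way automata. In *Proceedings of ICALP 1998*.
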